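\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Softly penalised likelihood in misspecified, improper and unidentified factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalising the log-likelihood of a factor model prevents zero estimates of the error variances, or Heywood cases. Sterzinger, Kosmidis and Moustaki showed that a soft penalty moves the maximum likelihood estimator by only $o_p(n^{-1/2})$, provided that the model is correct and identified, its Jacobian has full rank, and the true error variances are positive. These conditions exclude most of the recognised causes of Heywood cases. We remove all of them. Our only assumption on the data is that the sample covariance matrix obeys a nondegenerate central limit theorem. For the penalties of Akaike and of Hirose et al., with scaling factor $c_n$, the fitted covariance matrices are $\sqrt n$-equivalent if $c_n=o(n^{-1/2})$ under correct specification, and if $c_n=o(n^{-1})$ in general. The same holds for identified loadings and error variances. The first threshold is sharp, and the recommended scaling $c_n=\sqrt{2/n}$ just fails to meet it. The second is sharp once constraints on the loadings are allowed. With $c_n=o(n^{-3})$, equivalence holds for all parameters of the exploratory model with no identifiability at all, whatever the numbers of items and factors.
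\end{abstract}

\section{Introduction}

Maximum likelihood (ML) estimates of the error variances in a factor model are often zero. Such Heywood cases are typically traced to true variances that are close to zero, to misspecification, or to a lack of identification, as when too many factors are extracted \citep{vandriel}. Priors and penalties that keep the estimates positive have been proposed by \citet{martin}, \citet{akaike} and \citet{hirose}. Their use raises the question of how far the maximum penalised likelihood (MPL) estimator is from the ML estimator.

Building on the soft penalisation of \citet{sk}, \citet[Theorem~5.2]{skm} prove that the two estimators differ by $o_p(n^{-1/2})$ when the penalty is scaled by $c_n=o(\sqrt n)$, and they recommend $c_n=\sqrt{2/n}$. Their theorem requires a population covariance matrix that belongs to the model, has positive error variances, is strongly identifiable, and gives a Jacobian of full rank. Under those conditions the probability of a Heywood case tends to zero. The theorem therefore does not cover any setting in which the penalty continues to be needed as $n$ grows. The extension to misspecified models is posed as an open problem in their concluding section.

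Other work treats irregular settings for different purposes. \citet{geyer}, \citet{andrews} and \citet{drton} derive limit laws at boundary and singular points by replacing the model with its tangent cone. For a fixed, correctly specified population that approach is another route to comparing fitted covariance matrices. It relies on quadratic growth of the population criterion, which need not hold under misspecification, and it does not control unidentified parameters. \citet{nguyen} prove consistency of BIC for misspecified factor models, assuming quadratic growth and error variances bounded away from zero. For variance components, \citet{chung} observe that a boundary-avoiding penalty can move a zero estimate by about one standard error. Our first lower bound is an effect of that kind.

This paper bounds the distance between the MPL and ML estimators at every positive definite population covariance matrix, and along every convergent sequence of such matrices with a positive definite limit. The true or least-false error variances may be zero, the least-false covariance matrix need not be unique, and the parameters need not be identified. The exponents in the bounds do not depend on the numbers of items and factors. We also give lower bounds, which show that the stronger restrictions that we place on $c_n$ cannot be dispensed with.

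The upper bounds use no expansion about a population parameter. We regard the optimised criterion as a function of the sample covariance matrix. Its gradient determines the fitted covariance matrix \citep{danskin}; see \citet{cox} for a related approach to uniqueness of minimisers. We show that, for the class of functions that arise in this way, differentiation at the sample covariance matrix multiplies the order of magnitude by at most $O_p(\sqrt n)$. This is a probabilistic counterpart of gradient estimates in tame geometry \citep[see, for example,][]{halupczok}, and its proof uses a covering bound of the type developed in \citet{yomdin}. A second application of the same estimate, to the likelihood equations, takes the place of identifiability.

Sections~\ref{sec:model} and~\ref{sec:pen} set out the model and the penalties. Section~\ref{sec:exist} bounds the log-likelihood that is lost through penalisation, and Section~\ref{sec:asym} states the main theorem. Section~\ref{sec:soft} derives scaling factors and lower bounds, and Section~\ref{sec:conc} discusses what remains open. All theorems are proved in the supplementary material at the end of the paper.

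\section{Exploratory and constrained factor analysis}\label{sec:model}

A model with $p$ items and $q<p$ factors has covariance matrix
\[
\Sigma(\theta)=\Lambda\Lambda^\top+\Psi,\qquad \theta=(\Lambda,\Psi),\qquad \Psi=\diag(\psi_1,\dots,\psi_p).
\]
The loading matrix $\Lambda$, with rows $\lambda_j^\top$, ranges over a nonempty closed semialgebraic set $\cL\subseteq\R^{p\times q}$. The \emph{exploratory} model has $\cL=\R^{p\times q}$, and other choices accommodate zero or equal loadings. Let
\[
\Theta=\{\theta:\Lambda\in\cL,\ \textstyle\min_j\psi_j>0\},\qquad
\Theta^+=\{\theta:\Lambda\in\cL,\ \textstyle\min_j\psi_j\ge0,\ \Sigma(\theta)\text{ positive definite}\}.
\]
For $n$ observations with positive definite sample covariance matrix $S$, the normal profile log-likelihood is, up to a term free of $\theta$,
\[
\ell(\theta)=-\frac n2D(\Sigma(\theta),S),\qquad
D(\Sigma,S)=\log\det\Sigma-\log\det S+\tr(\Sigma^{-1}S)-p .
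\]
An ML estimate $\hat\theta=(\hat\Lambda,\hat\Psi)$ is a maximiser of $\ell$ over $\Theta^+$, and it is a Heywood case if $\hat\theta\notin\Theta$. We write $\hat\Theta$ for the set of ML estimates and $\hat\Sigma=\Sigma(\hat\theta)$.

Throughout, $p$ and $q$ are fixed, $\|\cdot\|$ is the Euclidean or Frobenius norm, and gradients with respect to symmetric matrices refer to the trace inner product. Lack of fit is measured by
\[
d(S)=\inf_{\Sigma\in\cM}\|S-\Sigma\|,\qquad \cM=\{\Sigma(\theta):\theta\in\Theta^+\}.
\]

\section{Penalties for handling Heywood cases}\label{sec:pen}

An MPL estimate $\tilde\theta=(\tilde\Lambda,\tilde\Psi)$ maximises $\ell(\theta)-c_nJ(\theta;S)$ over $\Theta$. Equivalently, it minimises
\begin{equation}\label{eq:mpl}
D(\Sigma(\theta),S)+\rho J(\theta;S)
\end{equation}
with $\rho=\rho_n=2c_n/n$. We write $\tilde\Sigma=\Sigma(\tilde\theta)$ and take $c_n$ deterministic with $0<\rho_n\le1$. The function $J$ is defined for $\Lambda\in\R^{p\times q}$, $\psi_{\min}=\min_j\psi_j>0$ and positive definite $S$. We assume throughout that, for some $\gamma>0$,
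\begin{enumerate}[label=P\arabic*)]
\item $J$ is nonnegative, semialgebraic and continuously differentiable;
\item $C^{-1}\psi_{\min}^{-\gamma}\le1+J\le C\psi_{\min}^{-\gamma}$; and
\item $\|\nabla_\Lambda J\|+\|\nabla_SJ\|\le C(1+J)$.
\end{enumerate}
Conditions P2) and P3) are required when $S$ and $\Sigma(\theta)$ range over a compact set of positive definite matrices, with $C$ depending on that set.

The penalties of \citet{akaike} and \citet{hirose} are
\begin{equation}\label{eq:pens}
J=\sum_{j=1}^p\frac{a_j}{\psi_j},\qquad\text{with } a_j=\|\lambda_j\|^2\quad\text{and}\quad a_j=S_{jj},
\end{equation}
respectively. Both satisfy P1)--P3) with $\gamma=1$; for the first, use $1+\|\lambda_j\|^2/\psi_j=\Sigma_{jj}(\theta)/\psi_j$. For any rational $\gamma>0$ the conditions also hold for
\begin{equation}\label{eq:power}
J=\sum_{j=1}^p(S_{jj}/\psi_j)^\gamma ,
\end{equation}
which, like \eqref{eq:pens}, is invariant under rotation of the factors and rescaling of the items.

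\section{Existence and likelihood loss of penalised estimates}\label{sec:exist}

Existence of MPL estimates is due to \citet[Theorem~4.1]{skm}. We add a finite-sample bound on the cost of penalisation.

\begin{theorem}[Likelihood loss]\label{thm:loss}
Let $\cK$ be a compact set of positive definite matrices. There are a compact set $\cC\subset\Theta^+$ and a constant $C$ such that, for all $S\in\cK$ and $\rho\in(0,1]$, ML estimates and minimisers $\tilde\theta$ of \eqref{eq:mpl} exist and lie in $\cC$. They satisfy $\|\hat\Sigma-S\|\le Cd(S)$ and
\begin{equation}\label{eq:loss}
\{D(\tilde\Sigma,S)-D(\hat\Sigma,S)\}+\rho J(\tilde\theta;S)\le C\inf_{0<t\le1}\{d(S)t+t^2+\rho t^{-\gamma}\}.
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:p1}. Both terms on the left of \eqref{eq:loss} are nonnegative, so the bound applies to each.

\section{Asymptotics without regularity conditions}\label{sec:asym}

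\subsection{Consistency}

For a positive definite matrix $\Sigma_0$, let $\Theta_0$ be the set of minimisers of $D(\Sigma(\theta),\Sigma_0)$ over $\Theta^+$. These are the least-false parameters in the sense of \citet{white}. The set $\Theta_0$ is nonempty and compact by Theorem~\ref{thm:loss}. A standard compactness argument, given in Section~\ref{sec:p1}, yields the following.

\begin{theorem}\label{thm:cons}
If $S\to\Sigma_0$ in probability, then the distance from $\hat\theta$ to $\Theta_0$ tends to zero in probability. If also $c_n=o(n)$, the same is true of $\tilde\theta$.
\end{theorem}

\subsection{$\sqrt n$-equivalence}

Our assumption on the data is that
\begin{enumerate}[label=A\arabic*)]
\item there are deterministic symmetric matrices $\Sigma_n\to\Sigma_0$, with $\Sigma_0$ positive definite, such that $Z_n=\sqrt n(S-\Sigma_n)$ converges in distribution to a random matrix $Z$ that has a Lebesgue density on the symmetric matrices.
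\end{enumerate}
This holds with $\Sigma_n=\Sigma_0$ for independent copies of a vector $x$ with finite fourth moments, unless some nonzero quadratic form in $x-\mathrm{E}(x)$ is almost surely constant. Discrete responses are therefore allowed. The dependence of $\Sigma_n$ on $n$ covers weak factors, vanishing error variances and local misspecification.

One part of the theorem gives a better rate under a further condition:
\begin{enumerate}[label=A\arabic*),start=2]
\item each $\theta_0=(\Lambda_0,\Psi_0)\in\Theta_0$ is, up to rotation, the only point of $\Theta^+$ with covariance matrix $\Sigma(\theta_0)$; $\Lambda_0$ has rank $q$; and $\Pi_0\Delta\Pi_0\ne0$ for every diagonal $\Delta\ne0$, where $\Pi_0$ is the orthogonal projection onto the null space of $\Lambda_0^\top$.
\end{enumerate}
This is a rotation-free counterpart of the identifiability and rank condition N2) of \citet{skm}. It does not require positive variances, correct specification, a unique least-false covariance matrix, or a nonsingular Hessian. It holds if each $\Lambda_0$ contains two disjoint nonsingular $q\times q$ submatrices after any one row is deleted. Uniqueness is then Theorem~5.1 of \citet{anderson}. Also, for each $j$ the null space of $\Lambda_0^\top$ contains vectors $v,w$ whose supports meet exactly in $j$, so that $v^\top\Delta w=v_jw_j\Delta_{jj}$.

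Define
\begin{equation}\label{eq:eps}
\delta_n=d(\Sigma_n)+n^{-1/2},\qquad
\varepsilon_n=\inf_{0<t\le1}\{\delta_nt+t^2+\rho_nt^{-\gamma}\}.
\end{equation}

\begin{theorem}[Distance between MPL and ML estimates]\label{thm:main}
Assume A1).
\begin{enumerate}[label=\roman*)]
\item With probability tending to one, all ML estimates have the same $\hat\Sigma$. Moreover,
\[
\ell(\hat\theta)-\ell(\tilde\theta)=O_p(n\varepsilon_n),\qquad
\|\tilde\Sigma-\hat\Sigma\|=O_p(\sqrt n\,\varepsilon_n).
\]
\item In the exploratory model, if A2) holds, then
\[
\min_{Q\text{ orthogonal}}\|\tilde\Lambda Q-\hat\Lambda\|+\|\tilde\Psi-\hat\Psi\|=O_p(\sqrt n\,\varepsilon_n).
\]
\item In the exploratory model, whether or not A2) holds,
\[
\min_{\hat\theta\in\hat\Theta}\|\tilde\Psi-\hat\Psi\|=O_p(n\varepsilon_n/\delta_n),\qquad
\min_{\hat\theta\in\hat\Theta}\|\tilde\theta-\hat\theta\|=O_p(n\varepsilon_n/\delta_n^{3/2}).
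\]
If $(p-q)^2>p+q$, the ML estimate is unique up to rotation with probability tending to one.
\end{enumerate}
The bounds are uniform over all MPL estimates with scaling factors in $(0,c_n]$, so the scaling factor may be chosen from that interval using the data.
\end{theorem}

The proof is in Section~\ref{sec:p3}. In part iii) neither estimator need converge. When the bounds are $o_p(n^{-1/2})$, any $\sqrt n$ limit law of the ML estimator, normal or not, passes to the MPL estimator by Slutsky's lemma, after matching rotations.

\section{Scaling factors for soft penalisation}\label{sec:soft}

\begin{corollary}\label{cor}
Assume A1). If $c_n=o\{(n\delta_n)^{-\gamma}\}$, then $\ell(\hat\theta)-\ell(\tilde\theta)=o_p(1)$, and the distances in parts i) and ii) of Theorem~\ref{thm:main} are $o_p(n^{-1/2})$. For the penalties \eqref{eq:pens} with $c_n=O(n^{-1/2})$, the bounds of Theorem~\ref{thm:main} take the form in Table~\ref{tab}.
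\end{corollary}

For the first claim, put $\eta_n=\{c_n(n\delta_n)^\gamma\}^{1/(1+\gamma)}\to0$ and take $t=\eta_n/(n\delta_n)$ in \eqref{eq:eps}. Since $n\delta_n^2\ge1$, this gives $n\varepsilon_n\le3\eta_n+\eta_n^2$. For the second, take $t=(\rho_n/\delta_n)^{1/2}=O(\delta_n)$, which gives $\varepsilon_n=O\{(c_n\delta_n/n)^{1/2}\}$.

\begin{table}[ht]
\centering
\caption{Bounds for the penalties \eqref{eq:pens}, and orders of $c_n$ that give $\sqrt n$-equivalence. The smaller order in each row suffices for every sequence $\Sigma_n$ in A1).}\label{tab}
\begin{tabular}{llcc}
\toprule
Quantity & Distance between MPL and ML & $d(\Sigma_n)=O(n^{-1/2})$ & $d(\Sigma_0)>0$\\
\midrule
$\Sigma$; also $\theta$ under A2) & $O_p\{(c_n\delta_n)^{1/2}\}$ & $o(n^{-1/2})$ & $o(n^{-1})$\\
$\Psi$ without A2) & $O_p\{(nc_n/\delta_n)^{1/2}\}$ & $o(n^{-5/2})$ & $o(n^{-2})$\\
$\theta$ without A2) & $O_p\{(nc_n)^{1/2}/\delta_n\}$ & $o(n^{-3})$ & $o(n^{-2})$\\
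\bottomrule
\end{tabular}
\end{table}

In particular, if $c_n=o(n^{-\gamma})$, then likelihood ratio statistics, AIC and BIC evaluated at the MPL estimates are within $o_p(1)$ of their ML versions, for too few and too many factors alike. The penalty \eqref{eq:power} with $\gamma<1/2$ achieves this, and equivalence in parts i) and ii), at the recommended scaling $c_n=\sqrt{2/n}$. The next theorem shows that the penalties \eqref{eq:pens} do not give equivalence at that scaling.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $J$ be either penalty in \eqref{eq:pens}, with scaling factor $c_n$. Assume A1) with $\Sigma_n=\Sigma_0$ and a positive density for $Z$, as under normal sampling. In each of the following cases there is a $b>0$ such that, for all large $n$, with probability at least $b$ the inequality holds for all ML and MPL estimates.
\begin{enumerate}[label=\alph*)]
\item The model is exploratory, $\Sigma_0=\Sigma(\theta_0)$ with $\theta_0\in\Theta^+\setminus\Theta$, and A2) holds. Then
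\[
\|\tilde\Sigma-\hat\Sigma\|\ge b\min\{n^{-1/2},\,c_n^{1/2}n^{-1/4}\}.
\]
\item $p=3$, $q=2$, $\cL=\{\Lambda:\lambda_3=0,\ \Lambda^\top\Lambda=\diag(1,2)\}$ and $\Sigma_0=I/2$. Then
\[
\|\tilde\Sigma-\hat\Sigma\|\ge b\min\{1,\,c_n^{1/2}\}.
\]
\item The model is exploratory, $p=3$, $q=1$, $\Sigma_0=I$ and $c_n\to0$. Then
\[
|\tilde\psi_1-\hat\psi_1|\ge b\min\{1,\,c_n^{1/2}n^{1/4}\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:p4}. Cases a) and b) match the first row of Table~\ref{tab} in both rate and threshold. Thus, at every correctly specified population that satisfies A2) and has a zero error variance, the two estimators are $\sqrt n$-equivalent \emph{if and only if} $c_n=o(n^{-1/2})$. Such populations exist whenever $p\ge2q+1$. The conclusion is unchanged if the zero variances are replaced by positive ones of order $o(n^{-1/2})$, because A1) then still holds with centre $\Sigma_0$. Case c) shows that, when too many factors are extracted and $c_n=\sqrt{2/n}$, the difference $\tilde\Psi-\hat\Psi$ need not even tend to zero.

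\section{Concluding remarks}\label{sec:conc}

Soft penalisation can remove Heywood cases and remain equivalent to ML at every population satisfying A1), but it must be softer than the regular theory suggests. At a fixed regular interior point, Theorem~5.2 of \citet{skm} permits larger scaling factors and needs neither A1) nor a semialgebraic penalty, so our results do not replace it there.

Two questions of sharpness remain open. Case b) of Theorem~\ref{thm:lower} uses a constrained model, and we do not know whether $c_n=o(n^{-1})$ is necessary in any misspecified exploratory model. For unidentified parameters, case c) shows that a vanishing scaling factor must be $o(n^{-3/2})$ to work at every population, whereas our sufficient orders are $o(n^{-5/2})$ for $\Psi$ and $o(n^{-3})$ for $\theta$. All results concern global maximisers with $p$ fixed.

\begin{thebibliography}{99}
\bibitem[Akaike(1987)]{akaike} Akaike, H. (1987). Factor analysis and AIC. \emph{Psychometrika} 52, 317--332.
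\bibitem[Anderson and Rubin(1956)]{anderson} Anderson, T. W. and H. Rubin (1956). Statistical inference in factor analysis. \emph{Proceedings of the Third Berkeley Symposium} 5, 111--150.
\bibitem[Andrews(1999)]{andrews} Andrews, D. W. K. (1999). Estimation when a parameter is on a boundary. \emph{Econometrica} 67, 1341--1383.
\bibitem[Chung et al.(2013)]{chung} Chung, Y., S. Rabe-Hesketh, V. Dorie, A. Gelman and J. Liu (2013). A nondegenerate penalized likelihood estimator for variance parameters in multilevel models. \emph{Psychometrika} 78, 685--709.
\bibitem[Cox(2020)]{cox} Cox, G. (2020). Almost sure uniqueness of a global minimum without convexity. \emph{Annals of Statistics} 48, 584--606.
\bibitem[Danskin(1967)]{danskin} Danskin, J. M. (1967). \emph{The Theory of Max-Min}. Springer.
\bibitem[Drton(2009)]{drton} Drton, M. (2009). Likelihood ratio tests and singularities. \emph{Annals of Statistics} 37, 979--1012.
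\bibitem[Geyer(1994)]{geyer} Geyer, C. J. (1994). On the asymptotics of constrained M-estimation. \emph{Annals of Statistics} 22, 1993--2010.
\bibitem[Halupczok and Yin(2018)]{halupczok} Halupczok, I. and Y. Yin (2018). Lipschitz stratifications in power-bounded o-minimal fields. \emph{Journal of the European Mathematical Society} 20, 2717--2767.
\bibitem[Hirose et al.(2011)]{hirose} Hirose, K., S. Kawano, S. Konishi and M. Ichikawa (2011). Bayesian information criterion and selection of the number of factors in factor analysis models. \emph{Journal of Data Science} 9, 243--259.
\bibitem[Martin and McDonald(1975)]{martin} Martin, J. K. and R. P. McDonald (1975). Bayesian estimation in unrestricted factor analysis: a treatment for Heywood cases. \emph{Psychometrika} 40, 505--517.
\bibitem[Nguyen and Hirose(2026)]{nguyen} Nguyen, H. D. and K. Hirose (2026). Consistency of the Bayesian information criterion for model selection in exploratory factor analysis. arXiv:2604.07998.
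\bibitem[Sterzinger and Kosmidis(2023)]{sk} Sterzinger, P. and I. Kosmidis (2023). Maximum softly-penalized likelihood for mixed effects logistic regression. \emph{Statistics and Computing} 33, 53.
\bibitem[Sterzinger et al.(2025)]{skm} Sterzinger, P., I. Kosmidis and I. Moustaki (2025). Maximum softly penalised likelihood in factor analysis. arXiv:2510.06465; numbering follows the version of January 2026.
\bibitem[Tu et al.(2016)]{tu} Tu, S., R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht (2016). Low-rank solutions of linear matrix equations via Procrustes flow. \emph{Proceedings of the 33rd International Conference on Machine Learning}, 964--973.
\bibitem[van den Dries and Miller(1996)]{vdd} van den Dries, L. and C. Miller (1996). Geometric categories and o-minimal structures. \emph{Duke Mathematical Journal} 84, 497--540.
\bibitem[van Driel(1978)]{vandriel} van Driel, O. P. (1978). On various causes of improper solutions in maximum likelihood factor analysis. \emph{Psychometrika} 43, 225--243.
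\bibitem[White(1982)]{white} White, H. (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica} 50, 1--25.
\bibitem[Yomdin and Comte(2004)]{yomdin} Yomdin, Y. and G. Comte (2004). \emph{Tame Geometry with Application in Smooth Analysis}. Springer.
\end{thebibliography}

\section*{Supplementary material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section{Proofs}

Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change between occurrences, and $e_j$ is the $j$th coordinate vector. The gradients of $D(\Sigma,S)$ in $\Sigma$ and in $S$ are
\begin{equation}\label{eq:GE}
G=\Sigma^{-1}(\Sigma-S)\Sigma^{-1},\qquad E=\Sigma^{-1}-S^{-1}=-S^{-1}\Sigma G .
\end{equation}
Hats and tildes on $G$ and $E$ denote evaluation at $\hat\Sigma$ and $\tilde\Sigma$. We have $D=\sum_i(\mu_i-1-\log\mu_i)$, where the $\mu_i$ are the eigenvalues of $\Sigma^{-1/2}S\Sigma^{-1/2}$. Hence, on compact sets of positive definite matrices,
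\begin{equation}\label{eq:comp}
D(\Sigma,S)^{1/2}\asymp\|\Sigma-S\|\asymp\|G\|\asymp\|E\| ,
\end{equation}
where $\asymp$ means that each side is at most a constant multiple of the other.

\subsection{Existence and consistency}\label{sec:p1}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
At any fixed point of $\Theta$, criterion \eqref{eq:mpl} is bounded by some $M$ for all $S\in\cK$ and $\rho\le1$. By the eigenvalue formula for $D$, there is an $a>0$ such that $D(\Sigma,S)\le M$ with $S\in\cK$ implies $aI\preceq\Sigma\preceq a^{-1}I$. Put
\[
\cC=\{\theta\in\Theta^+:aI\preceq\Sigma(\theta)\preceq a^{-1}I\}.
\]
This set is semialgebraic, and it is compact because $\Lambda\Lambda^\top$ and $\Psi$ lie between $0$ and $\Sigma(\theta)$. So ML estimates exist and lie in $\cC$. Where \eqref{eq:mpl} is at most $M$ we have $\theta\in\cC$ and $J\le M/\rho$, and P2) bounds $\psi_{\min}$ away from zero. So minimisers of \eqref{eq:mpl} exist and lie in $\cC$.

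If $d(S)$ is below a small constant depending on $\cK$, the matrices of $\cM$ that nearly attain $d(S)$ lie in a fixed compact set of positive definite matrices. Then \eqref{eq:comp} gives $D(\hat\Sigma,S)\le Cd(S)^2$, and so $\|\hat\Sigma-S\|\le Cd(S)$. For larger $d(S)$ the last inequality follows from boundedness.

For $0<t\le1$, the point $(\hat\Lambda,\hat\Psi+tI)$ belongs to $\Theta$, and its penalty is at most $Ct^{-\gamma}$ by P2). Since $\|\hat G\|\le Cd(S)$, Taylor's theorem gives
\[
D(\hat\Sigma+tI,S)\le D(\hat\Sigma,S)+C\{d(S)t+t^2\}.
\]
Comparing \eqref{eq:mpl} at this point and at $\tilde\theta$ proves \eqref{eq:loss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
It suffices to treat deterministic sequences $S\to\Sigma_0$. The estimates eventually lie in one compact set $\cC$. If $\rho_n\to0$, then \eqref{eq:loss} gives $D(\tilde\Sigma,S)\le D(\Sigma(\theta),S)+o(1)$ for each $\theta\in\Theta^+$. By continuity, every limit point of $\tilde\theta$ lies in $\Theta_0$. The same argument, without the $o(1)$ term, applies to $\hat\theta$.
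\end{proof}

\subsection{Derivatives at the sample covariance matrix}\label{sec:p2}

We call a set or function \emph{definable} if it is definable in $\R_{\mathrm{an}}$, that is, globally subanalytic. A family $\{B_a\}$ is definable if $\{(z,a):z\in B_a\}$ is. We use the following standard facts \citep{vdd}.
\begin{enumerate}[label=D\arabic*)]
\item Semialgebraic sets are definable, as is the logarithm restricted to a compact subinterval of $(0,\infty)$. So is every set described from definable sets by a first-order formula. Definable sets are Borel.
\item The members of a definable family have a uniformly bounded number of connected components.
\item A definable function on $\R^m$ is $C^2$ outside a closed definable set with empty interior.
\item A definable family of nonempty sets admits a definable selection.
\item A definable function of one real variable is bounded by a power of its argument near $+\infty$.
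\end{enumerate}
We identify the symmetric matrices isometrically with $\R^m$, $m=p(p+1)/2$, and write $B(z,\kappa)$ for the closed ball with centre $z$ and radius $\kappa$.

\begin{lemma}\label{lem:grid}
Assume A1), and let $\{B_a\}$ be a definable family of subsets of $\R^m$. For every $\eta>0$ there is a $\kappa>0$ such that
\[
\limsup_{n\to\infty}\ \sup_a\ \Pr\{B(Z_n,\kappa)\text{ meets both }B_a\text{ and its complement}\}\le\eta .
\]
\end{lemma}

\begin{proof}
Choose $M>1$ with $\Pr(\|Z\|\ge M-1)\le\eta/2$, and divide $[-M,M]^m$ into $k^m$ closed cubes of side $\kappa=2M/k\le1$. Call a set \emph{mixed} if it meets both $B_a$ and its complement. We first show that at most $Ck^{m-1}$ cubes are mixed, uniformly in $a$.

By D2), there is an $N$ such that $H\cap B_a$ and $H\setminus B_a$ each have at most $N$ components, for all $a$ and all affine subspaces $H$. Every mixed cube has a mixed closed face $F$, possibly the cube itself, with no mixed proper face. Its affine hull $H$ has positive dimension. We count such faces for a given $H$.

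If $H$ is a line, then $F$ contains one of the at most $2N$ boundary points of $H\cap B_a$ in $H$, so there are at most $4N$ such faces. If $\dim H\ge2$, the relative boundary of $F$ is a connected union of finitely many closed unmixed faces. It therefore lies entirely in one of $H\cap B_a$ and $H\setminus B_a$, and the other set has a whole component in the relative interior of $F$. There are then at most $2N$ such faces. The grid has at most $2^m(k+1)^{m-1}$ affine hulls of positive dimension, and each face belongs to at most $2^m$ cubes. This proves the count.

Let $U_a$ be the union of the mixed cubes, each enlarged threefold about its centre. If $\|z\|<M-1$ and $B(z,\kappa)$ is mixed, then this ball meets a mixed cube, by connectedness, and so $z\in U_a$. The volume of $U_a$ is at most $C/k$. Since $Z$ has a density, we can fix $k$ so that $\Pr(Z\in U_a)\le\eta/2$ for all $a$. For this $k$ there are only finitely many distinct sets $U_a$, all closed. The portmanteau theorem completes the proof.
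\end{proof}

\begin{theorem}[Derivative bound]\label{thm:deriv}
Assume A1). Let $u(T,r)$ be a definable real function on $\R^m\times\R$, and put $u_n=u(\cdot,r_n)$ for a deterministic sequence $r_n$. For every $\eta>0$ there are $\kappa,L>0$ such that, for all large $n$, with probability at least $1-\eta$, the function $u_n$ is $C^2$ on a neighbourhood of $B(S,\kappa n^{-1/2})$ and
\begin{equation}\label{eq:deriv}
\|\nabla u_n(T)\|\le L\sqrt n\,|u_n(T)|\qquad\text{for all }T\in B(S,\kappa n^{-1/2}).
\end{equation}
\end{theorem}

\begin{proof}
For $a=(A,h,r)$ put $v_a(z)=u(A+hz,r)$. Let $N_a$ be the set of points that have no neighbourhood on which $v_a$ is $C^2$, and let
\[
B^i_{a,L}=\{z\notin N_a:|\partial_iv_a(z)|>L|v_a(z)|\},\qquad i=1,\dots,m,\quad L>0 .
\]
These are $m+1$ definable families, with $L$ among the parameters. Apply Lemma~\ref{lem:grid} to each, with $\eta/(2m+2)$ in place of $\eta$, and let $\kappa$ be the smallest of the resulting radii. Note that $\kappa$ does not depend on $L$.

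By D3), no $N_a$ contains a ball. We claim that, for large $L$, no $B^i_{a,L}$ contains a ball of radius $\kappa$. Suppose otherwise. The sets decrease in $L$, so for some $i$ and every $L$ there is an $a$ such that $B^i_{a,L}$ contains a segment of length $2\kappa$ parallel to the $i$th axis. Along it $\partial_iv_a$ is continuous and nonzero, so $v_a$ has at most one zero. Hence there is a closed subsegment of length $\kappa/2$ on which $v_a\ne0$. By D4), $a$ and such a subsegment can be chosen as definable functions of $L$. The derivative of $\log|v_a|$ along the subsegment has constant sign and modulus greater than $L$. The ratio of the larger to the smaller endpoint value of $|v_a|$ is thus a definable function of $L$ that is at least $\exp(\kappa L/2)$. This contradicts D5).

Fix $L$ as in the claim and take $a=(\Sigma_n,n^{-1/2},r_n)$. For large $n$, with probability at least $1-\eta$, the ball $B(Z_n,\kappa)$ is either contained in or disjoint from each of the $m+1$ sets. Containment is impossible, so it misses them all. The substitution $T=\Sigma_n+n^{-1/2}z$ gives \eqref{eq:deriv}, with $\sqrt m\,L$ in place of $L$.
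\end{proof}

\subsection{$\sqrt n$-equivalence}\label{sec:p3}

We need two deterministic lemmas. The first is a version of \citet[Lemma~5.4]{tu}. Write $s_q(B)$ for the smallest singular value of a $p\times q$ matrix $B$.

\begin{lemma}\label{lem:proc}
For $A,B\in\R^{p\times q}$ there is an orthogonal $Q$ with $s_q(B)\|AQ-B\|\le\sqrt2\,\|AA^\top-BB^\top\|$.
\end{lemma}

\begin{proof}
Choose $Q$ so that $B^\top AQ$ is symmetric and positive semidefinite, and put $X=AQ-B$ and $Y=AQ+B$. Then $X^\top Y$ is symmetric, $Y^\top Y\succeq B^\top B$, and $AA^\top-BB^\top=(XY^\top+YX^\top)/2$. Hence
\[
2\|AA^\top-BB^\top\|^2=\tr(X^\top XY^\top Y)+\tr\{(X^\top Y)^2\}\ge s_q(B)^2\|X\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lip}
In the exploratory model, assume A2) and let $\cC\subset\Theta^+$ be compact. For all $\theta\in\cC$ sufficiently close to $\Theta_0$ and all $\theta'\in\cC$,
\[
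\min_{Q\text{ orthogonal}}\|\Lambda'Q-\Lambda\|+\|\Psi'-\Psi\|\le C\|\Sigma(\theta')-\Sigma(\theta)\| .
\]
\end{lemma}

\begin{proof}
Near the compact set $\Theta_0$, $s_q(\Lambda)$ is bounded away from zero. By Lemma~\ref{lem:proc} it is therefore enough to bound $\|\Psi'-\Psi\|$. If that bound fails, there are sequences $\theta_k\to\theta_0\in\Theta_0$ and $\theta_k'\to\theta'$ such that, with $t_k=\|\Psi_k'-\Psi_k\|>0$,
\[
\{\Sigma(\theta_k')-\Sigma(\theta_k)\}/t_k\to0,\qquad(\Psi_k'-\Psi_k)/t_k\to\Delta\ne0 .
\]
As $t_k$ is bounded, $\Sigma(\theta')=\Sigma(\theta_0)$, so $\theta'$ is a rotation of $\theta_0$. Since $\Lambda_0$ has rank $q$, the projections $\Pi_k$ and $\Pi_k'$ onto the null spaces of $\Lambda_k^\top$ and $(\Lambda_k')^\top$ both tend to $\Pi_0$. Dividing the identity
\[
\Pi_k'\{\Sigma(\theta_k')-\Sigma(\theta_k)\}\Pi_k=\Pi_k'(\Psi_k'-\Psi_k)\Pi_k
\]
by $t_k$ gives $\Pi_0\Delta\Pi_0=0$ in the limit, contrary to A2).
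\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: reduction to definable selections.}
Let $\cK$ be a closed ball of positive definite matrices centred at $\Sigma_0$, and let $\cC$ be the set constructed in the proof of Theorem~\ref{thm:loss}. By D1), $D(\Sigma(\theta),T)$ is definable on $\cC\times\cK$. So the sets $\hat\Theta(T)$ of ML estimates for data $T\in\cK$ form a definable family, as do the sets
\[
\mathcal A(T,r)=\{(\rho,\theta):0<\rho\le r,\ \theta\text{ minimises \eqref{eq:mpl} for data }T\},\qquad 0<r\le1 .
\]
Each quantity to be bounded is a bounded, nonnegative, definable function of $(\tilde\theta,T)$. Here the likelihood difference is divided by $n$, and in parts i) and ii) we take the maximum over $\hat\Theta(T)$. By D4), we can select definably a point of $\mathcal A(T,r)$ at which the quantity is at least half its supremum over $\mathcal A(T,r)$. It therefore suffices to prove the bounds for an arbitrary definable selection.

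Fix such a selection and a definable selection $\hat\theta(T)\in\hat\Theta(T)$. Set $r=\rho_n$ and write the former as $(\rho(T),\tilde\theta(T))$. Define
\[
\phi(T)=D(\hat\Sigma(T),T),\qquad
g(T)=D(\tilde\Sigma(T),T)+\rho(T)J(\tilde\theta(T);T)-\phi(T).
\]
Fix $\eta>0$. Apply Theorem~\ref{thm:deriv} to $\phi$, $g$, $\rho$, the indicator of $\cM$, and all entries of $\tilde\theta(T)$, $\hat E(T)$ and $\hat E(T)T$, each extended by zero outside its domain. We obtain $\kappa$, $L$ and $M$ such that, for large $n$, the following event has probability at least $1-\eta$: $\|Z_n\|\le M$; the ball $B=B(S,\kappa n^{-1/2})$ lies in the interior of $\cK$; and all these functions are $C^2$ and satisfy \eqref{eq:deriv} on $B$. In particular, $B$ is either contained in or disjoint from $\cM$. We work on this event, and constants may depend on $\eta$.

\emph{Step 2: parts i) and ii).}
The function $d$ is $1$-Lipschitz, so $d(T)\le C\delta_n$ on $B$. Since $\rho\le\rho_n\le\varepsilon_n$, Theorem~\ref{thm:loss} gives
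\begin{equation}\label{eq:g}
0\le g\le C\varepsilon_n,\qquad\rho(1+J)\le C\varepsilon_n\qquad\text{on }B,
\end{equation}
where $J=J(\tilde\theta(T);T)$. The likelihood bound follows from $\ell(\hat\theta)-\ell(\tilde\theta)\le ng(S)/2$.

Let $T\in B$ and let $\Sigma$ be the covariance matrix of any ML estimate for $T$. The function $T'\mapsto D(\Sigma,T')-\phi(T')$ is nonnegative and vanishes at $T$, so
\begin{equation}\label{eq:env}
\nabla\phi(T)=\Sigma^{-1}-T^{-1}.
\end{equation}
Thus $\hat\Sigma(T)$ is unique and $\nabla\phi=\hat E$ on $B$. Likewise,
\[
T'\mapsto D(\tilde\Sigma(T),T')+\rho(T')J(\tilde\theta(T);T')-\phi(T')-g(T')
\]
is nonnegative and vanishes at $T$. Setting its gradient to zero and using \eqref{eq:env},
\[
\tilde\Sigma^{-1}-\hat\Sigma^{-1}=\nabla g-\rho\nabla_SJ-J\nabla\rho .
\]
By \eqref{eq:deriv} and P3), the norm of the right side is at most $L\sqrt n\,g+C\rho(1+J)+L\sqrt n\,\rho J$. With \eqref{eq:g} and the compactness of $\cC$, this gives
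\begin{equation}\label{eq:sig}
\|\tilde\Sigma-\hat\Sigma\|+\|\tilde E-\hat E\|\le\tau_n:=C\sqrt n\,\varepsilon_n\qquad\text{on }B .
\end{equation}
As $\eta$ is arbitrary, part i) follows. Part ii) follows from \eqref{eq:sig}, Theorem~\ref{thm:cons} for $\hat\theta$, and Lemma~\ref{lem:lip}. From now on the model is exploratory.

\emph{Step 3: part iii) when $B\subseteq\cM$.}
Here $\hat\Sigma(T)=T$ on $B$. Suppose that $\tau_n\le\kappa n^{-1/2}$. By \eqref{eq:sig}, the continuous map $T\mapsto S+T-\tilde\Sigma(T)$ sends $B(S,\tau_n)$ into itself. Brouwer's theorem gives a $T^*$ in that ball with $\tilde\Sigma(T^*)=S$, so $\tilde\theta(T^*)$ is an ML estimate for $S$. Since $\tilde\theta$ is bounded, \eqref{eq:deriv} shows that it is $C\sqrt n$-Lipschitz on $B$. Hence
\[
\min_{\hat\theta\in\hat\Theta(S)}\|\tilde\theta(S)-\hat\theta\|\le C\sqrt n\,\tau_n\le Cn\varepsilon_n .
\]
If $\tau_n>\kappa n^{-1/2}$, then $n\varepsilon_n\ge c$, and the same bound holds because $\cC$ is bounded. The sequence $\delta_n$ is bounded, so both bounds in part iii) follow.

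\emph{Step 4: the residual when $B\cap\cM=\emptyset$.}
In Steps 4--6, functions are evaluated at $S$ unless an argument is shown. Now $\hat E\ne0$. By \eqref{eq:env}, \eqref{eq:deriv} and \eqref{eq:comp},
\[
\|\hat E\|=\|\nabla\phi\|\le L\sqrt n\,\phi\le C\sqrt n\,\|\hat E\|^2 ,
\]
so $n^{-1/2}\le C\|\hat E\|$. Also $d(\Sigma_n)\le\|S-\hat\Sigma\|+Mn^{-1/2}\le C\|\hat E\|$. Therefore
\begin{equation}\label{eq:res}
\|\hat E\|\ge c\delta_n .
\end{equation}

We next bound every column of $\hat E$ from below. The loadings are unconstrained, so $\hat G\hat\Lambda=0$, even in a Heywood case. By \eqref{eq:GE}, $\hat E\hat\Lambda=0$, and hence
\begin{equation}\label{eq:score}
\hat E\hat\Sigma=\hat E\hat\Psi .
\end{equation}
Direct multiplication shows that $\hat ES=\hat\Sigma^{-1}S\hat E\hat\Sigma$. So $\hat ESe_j=\hat\psi_j\hat\Sigma^{-1}S\hat Ee_j$, which gives
\begin{equation}\label{eq:col}
\|\hat ESe_j\|\le C\|\hat Ee_j\| .
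\end{equation}
For $i\ne j$, let $\partial_V$ denote the derivative at $T=S$ in the direction $V=e_ie_j^\top+e_je_i^\top$. As $Ve_j=e_i$, the product rule gives
\[
\hat Ee_i=\partial_V\{\hat E(T)Te_j\}-(\partial_V\hat E)Se_j .
\]
The first term has norm at most $C\sqrt n\,\|\hat Ee_j\|$, by \eqref{eq:deriv} and \eqref{eq:col}. For the second, symmetry of the Hessian of $\phi$ gives
\[
\partial_V\hat E=\partial_V\nabla\phi=\nabla\tr(\hat EV)=2\nabla\hat E_{ij},
\]
whose norm is at most $2L\sqrt n\,|\hat E_{ij}|\le2L\sqrt n\,\|\hat Ee_j\|$. Thus $\|\hat E\|\le C\sqrt n\,\|\hat Ee_j\|$, and \eqref{eq:res} yields
\begin{equation}\label{eq:cols}
\|\hat Ee_j\|\ge c\,\delta_nn^{-1/2},\qquad j=1,\dots,p .
\end{equation}

\emph{Step 5: the error variances.}
Stationarity of \eqref{eq:mpl} in $\Lambda$ reads $2\tilde G\tilde\Lambda=-\rho\nabla_\Lambda J$. By P3), \eqref{eq:GE} and \eqref{eq:g}, $\|\tilde E\tilde\Lambda\|\le C\varepsilon_n$. From \eqref{eq:score} and $\tilde\Psi=\tilde\Sigma-\tilde\Lambda\tilde\Lambda^\top$,
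\[
\hat E(\tilde\Psi-\hat\Psi)=(\hat E-\tilde E)\tilde\Psi+(\tilde E\tilde\Sigma-\hat E\hat\Sigma)-\tilde E\tilde\Lambda\tilde\Lambda^\top .
\]
By \eqref{eq:sig}, the right side has norm at most $C\sqrt n\,\varepsilon_n$. The $j$th column of the left side is $(\tilde\psi_j-\hat\psi_j)\hat Ee_j$. So \eqref{eq:cols} gives
\begin{equation}\label{eq:psi}
\|\tilde\Psi-\hat\Psi\|\le Cn\varepsilon_n/\delta_n .
\end{equation}

\emph{Step 6: the loadings.}
The set $\cM$ is invariant under multiplication by positive scalars, so $\tr(\hat G\hat\Sigma)=0$. A symmetric matrix $A$ with zero trace has an eigenvalue at most $-c\|A\|$, where $c$ depends only on $p$. Applying this to $\hat\Sigma^{1/2}\hat G\hat\Sigma^{1/2}$ and using \eqref{eq:comp} and \eqref{eq:res}, we find a unit vector $v$ with $v^\top\hat Gv\le-c\delta_n$. Let $w\in\R^q$ be a unit vector with $\|\hat\Lambda w\|=s_q(\hat\Lambda)$. The path $(\hat\Lambda+tvw^\top,\hat\Psi)$ has covariance matrices
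\[
\hat\Sigma+t\{v(\hat\Lambda w)^\top+(\hat\Lambda w)v^\top\}+t^2vv^\top .
\]
The second derivative of $D$ along it at $t=0$ is nonnegative, and is at most $2v^\top\hat Gv+Cs_q(\hat\Lambda)^2$. Hence $s_q(\hat\Lambda)^2\ge c\delta_n$. By \eqref{eq:sig} and \eqref{eq:psi}, $\|\tilde\Lambda\tilde\Lambda^\top-\hat\Lambda\hat\Lambda^\top\|\le Cn\varepsilon_n/\delta_n$. Lemma~\ref{lem:proc} now gives an orthogonal $Q$ with
\[
\|\tilde\Lambda-\hat\Lambda Q^\top\|\le Cn\varepsilon_n/\delta_n^{3/2}.
\]
Since $(\hat\Lambda Q^\top,\hat\Psi)$ is an ML estimate, this and \eqref{eq:psi} prove the bounds in part iii).

\emph{Step 7: uniqueness.}
Rotating $\Lambda$ to triangular form shows that $\cM$ has dimension at most $pq+p-q(q-1)/2$. This is less than $m$ when $(p-q)^2>p+q$, and then $B\subseteq\cM$ is impossible. All ML estimates share $\hat\Sigma$ and $\hat E$ and satisfy \eqref{eq:score}. By \eqref{eq:cols}, that equation determines $\hat\Psi$. It therefore determines $\hat\Lambda\hat\Lambda^\top$, and so $\hat\Lambda$ up to rotation.
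\end{proof}

\subsection{Lower bounds}\label{sec:p4}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $h=n^{-1/2}$, $\rho=\rho_n=2c_nh^2$ and $\xi=\|\tilde\Sigma-\hat\Sigma\|$. In each case we restrict $Z_n$ to a nonempty bounded open set. The probability of that event is bounded away from zero for large $n$, and all order symbols below are uniform on it. Stationarity of \eqref{eq:mpl} in $\psi_j$ gives
\begin{equation}\label{eq:stat}
\tilde\psi_j^2\,\tilde G_{jj}=\rho a_j ,
\end{equation}
with $a_j$ from \eqref{eq:pens} evaluated at $\tilde\theta$.

\emph{Case a).}
Suppose, without loss of generality, that the first error variance of $\theta_0$ is zero. Let
\[
\mathcal T=\{\Lambda_0X^\top+X\Lambda_0^\top+\Delta:X\in\R^{p\times q},\ \Delta\text{ diagonal}\}.
\]
For $A\in\mathcal T$ we have $\Pi_0A\Pi_0=\Pi_0\Delta\Pi_0$, so A2) makes $\chi(A)=\Delta_{11}$ a well-defined linear functional. Let $\mathcal P$ be the orthogonal projection onto $\mathcal T$ for the inner product $\tr(\Sigma_0^{-1}A\Sigma_0^{-1}A')$. Since $\chi(\mathcal P(e_1e_1^\top))=1$, we can restrict $Z_n$ to a bounded open set on which $\chi(\mathcal PZ_n)<-1$.

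By Theorems~\ref{thm:loss} and~\ref{thm:cons} and Lemma~\ref{lem:lip}, any ML estimate satisfies $\hat\theta-\theta_0=O(h)$ after rotation. Hence $\hat\Sigma-\Sigma_0=A+O(h^2)$, where $A\in\mathcal T$, $A=O(h)$ and $\chi(A)=\hat\psi_1$. Also
\[
\hat G=\Sigma_0^{-1}(A-hZ_n)\Sigma_0^{-1}+O(h^2).
\]
If all $\hat\psi_j$ were positive, $\hat G$ would be orthogonal to every $\hat\Lambda X^\top+X\hat\Lambda^\top+\Delta$. As $\hat\Lambda=\Lambda_0+O(h)$, this would give $A=h\mathcal PZ_n+O(h^2)$, and so $\hat\psi_1<0$ for large $n$. Therefore $\hat\psi_j=0$ for some $j$.

Lemma~\ref{lem:lip} then gives $\tilde\psi_j\le C\xi$. If $\xi\le h$, then $\|\tilde G\|\le Ch$, and $a_j$, which equals $\tilde\Sigma_{jj}-\tilde\psi_j$ or $S_{jj}$, is bounded away from zero. In that event \eqref{eq:stat} gives $\xi^2\ge c\rho/h\ge c\,c_nh$, as required.

\emph{Case b).}
The third item separates from the first two in both criteria, so it suffices to work with the leading $2\times2$ blocks, for which we keep the same notation. Restrict $Z_n$ to a bounded open set on which its block has distinct eigenvalues and a leading unit eigenvector $u$ with $0.6<u_1^2<0.9$.

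The matrices $\Lambda\Lambda^\top$ are those of the form $I+ww^\top$ with $\|w\|=1$. For large $n$, $\Sigma(\theta)-S$ is positive definite for every $\theta$. So $D$ is strictly increasing in each $\psi_j$, and $\hat\Psi=0$. Minimising $\tr\{(I-ww^\top/2)S\}$ then gives $\hat\Sigma=I+uu^\top$, which commutes with $S$.

We may assume that $\xi$ is below a small constant, since otherwise there is nothing to prove. We have $\tr\tilde\Psi=\tr(\tilde\Sigma-\hat\Sigma)=O(\xi)$. Up to errors of order $\xi+h$,
\[
\tilde\Sigma=I+uu^\top,\qquad\tilde G=I/2-uu^\top/8,\qquad a_j=1+u_j^2\ \text{ or }\ a_j=1/2 .
\]
As $u_1^2-u_2^2>0.2$, equation \eqref{eq:stat} gives $\tilde\psi_1-\tilde\psi_2\ge c\sqrt\rho$. Moreover, $\tilde G_{12}$ and $-\tilde\Sigma_{12}$ have the same sign and are bounded away from zero.

Let $\Omega=e_2e_1^\top-e_1e_2^\top$ and write $[A,A']=AA'-A'A$. Stationarity of \eqref{eq:mpl} along the feasible path $(e^{t\Omega}\tilde\Lambda,\tilde\Psi)$ gives
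\[
\tr(\tilde G[\Omega,\tilde\Sigma])=2(\tilde\psi_1-\tilde\psi_2)\left(\tilde G_{12}-\iota\,\frac{\rho\tilde\Sigma_{12}}{\tilde\psi_1\tilde\psi_2}\right),
\]
where $\iota=1$ for the first penalty in \eqref{eq:pens} and $\iota=0$ for the second. The right side has modulus at least $c\sqrt\rho$. By \eqref{eq:GE}, and because $\hat\Sigma$ commutes with $S=I/2+hZ_n$, the left side equals
\[
\tr([\tilde\Sigma^{-1},S]\Omega)=h\tr([\tilde\Sigma^{-1}-\hat\Sigma^{-1},Z_n]\Omega)=O(h\xi).
\]
Hence $\xi\ge c\sqrt\rho/h\ge c\sqrt{c_n}$.

\emph{Case c).}
Restrict $Z_n$ so that $S_{12},S_{13}\in(2h,3h)$, $S_{23}\in(-h,-h/2)$ and $|S_{jj}-1|<h$. Consider the loadings $(2^{-1/2},\sqrt2S_{12},\sqrt2S_{13})$ with $\psi_j=S_{jj}-\lambda_j^2$. They reproduce $S$ except for the entry $\Sigma_{23}=O(h^2)$, and their penalty is bounded. Now $\rho=o(h^2)$, and $D=\|\Sigma-S\|^2/2+O(h^3)$ whenever $\Sigma-S=O(h)$. By comparison with this point and \eqref{eq:comp}, every ML and every MPL estimate satisfies
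\[
\sum_{i<j}(\Sigma_{ij}-S_{ij})^2+\frac12\sum_j(\Sigma_{jj}-S_{jj})^2\le S_{23}^2+o(h^2).
\]
For large $n$ this gives $\Sigma_{12},\Sigma_{13}\in(h/2,5h)$, and so $\Sigma_{23}=\Sigma_{12}\Sigma_{13}/\lambda_1^2>0$. As $S_{23}<-h/2$, the same inequality forces $\Sigma_{23}=o(h)$. Then $\lambda_2^2=\Sigma_{12}\Sigma_{23}/\Sigma_{13}=o(h)$, and likewise for $\lambda_3^2$, so $\psi_2,\psi_3\to1$. Also $G_{23}=\Sigma_{23}-S_{23}+O(h^2)\in(0,Ch)$.

Move along the loadings $(e^{-t}\lambda_1,e^t\lambda_2,e^t\lambda_3)$, adjusting $\Psi$ to keep the diagonal of $\Sigma$ fixed. Only $\Sigma_{23}$ changes, and the derivative of $D$ at $t=0$ is $4G_{23}\Sigma_{23}>0$. Small negative $t$ is feasible if $\psi_1>0$. Hence $\hat\psi_1=0$.

Along the same path, either penalty equals $\sum_jb_j/\psi_j$ plus a constant, where $b_j=\Sigma_{jj}$ or $b_j=S_{jj}$ is constant in $t$ and tends to one. Stationarity at the MPL estimate gives
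\[
\rho b_1\tilde\lambda_1^2/\tilde\psi_1^2=2\tilde G_{23}\tilde\Sigma_{23}+\rho\sum_{j=2}^3b_j\tilde\lambda_j^2/\tilde\psi_j^2 .
\]
If $\tilde\psi_1\le1/2$, then $\tilde\lambda_1^2\ge1/3$ for large $n$, so $\tilde\lambda_2,\tilde\lambda_3=O(h)$ and $\tilde\Sigma_{23}=O(h^2)$. The right side is then $O(h^3)$, and $\tilde\psi_1^2\ge c\rho/h^3\ge c\,c_n\sqrt n$. This completes the proof.
\end{proof}

\end{document}
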